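# The Trade-Off between Setup and Marginal Oracle Cost in Approximate Sampling from Log-Concave Densities

Claude

*Autonomous unpublished manuscript*

---

An automatic generator inspects a density during a setup and then returns random vectors on demand. We determine, up to powers of $\log n$, how far the setup can reduce the number of density evaluations per vector in dimension $n$. Fix a total variation error $\delta\le1/2$ and allow $S$ evaluations in the setup, where $\log^Cn\le\log S\le n/\log^Cn$. Then the optimal marginal cost is of order $(n/\log S)^2$, and the logarithm of the optimal rejection constant is of order $n/\log S$. The upper bounds hold whenever the Ratio-of-Uniforms region is convex, as it is for log-concave densities, and lies between known balls of radii $2^{-n}$ and $2^n$. The lower bounds hold already for uniform distributions on convex bodies. Only density evaluations are counted, and the algorithms are not computationally efficient.

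Categories and Subject Descriptors: G.3 [**Probability and Statistics**]: Random number generation

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Augustin mean, hit-and-run sampling, oracle complexity, ratio-of-uniforms method, rejection constant, setup

---

## 1. INTRODUCTION

Automatic generators trade setup time for marginal generation time. In one dimension a large enough table makes density evaluations almost unnecessary [Hörmann et al. 2004]. In high dimensions the usual rejection methods break down. Karawatzki et al. [2005] therefore ran the Hit-and-Run sampler on the Ratio-of-Uniforms region, with hardly any setup, and measured its performance by the number of calls to the density oracle. This leaves the question of what lies between the two approaches. How large must a table be before it beats the Markov chain, and how much can it gain?

In this article we answer this question for the number of oracle calls. For a fixed total variation error and a setup of $S$ calls, the best rejection constant $\alpha$ and the best marginal cost $Q$ satisfy

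$$\log\alpha\approx\frac n{\log S},\qquad Q\approx\Big(\frac n{\log S}\Big)^2 .$$

Here $\approx$ hides powers of $\log n$, we require $\log^Cn\le\log S\le n/\log^Cn$, and the worst case is taken over the class defined in Section 2. Thus, for $0<\eta<2$, marginal cost $n^{2-\eta}$ is reached at a setup of $\exp(n^{\eta/2+o(1)})$ calls and not before. The best rejection method needs $\exp(n^{1/2+o(1)})$ calls for its setup and first vector together.

Our generator draws a point from a tabulated approximation of the region, blurs it, and then undoes the blur with respect to the true region. The difficulty is the choice of the blur. Gaussian noise of variance $1/k$ resolves the faces of a cube only to within $1/\sqrt k$. We construct a kernel that narrows near the boundary and resolves it to within about $1/k$. Its output distribution can still be tabulated with $\exp(k\log^Cn)$ bits.

Section 2 describes the model and states the results, and Section 3 collects facts on log-concave distributions. The kernel is constructed in Section 4 and used for the algorithms in Section 5. Section 6 contains the lower bounds.

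## 2. AUTOMATIC GENERATORS

Let $f$ be a multiple of a density on $\mathbb R^n$, and put $d=n+1$. If $(u,v)$ is uniform in

$$\mathcal A(f)=\{(u,v)\in\mathbb R^d:\ 0<v<f(u/v)^{1/d}\},$$

then $u/v$ has density proportional to $f$. One oracle call decides membership in $\mathcal A(f)$.

**THEOREM 2.1** [KARAWATZKI ET AL. 2005]. *The region $\mathcal A(f)$ is convex exactly when $f^{-1/d}$ is convex. This holds in particular for log-concave $f$.*

Let $\mathcal F_n$ be the class of those $f$ for which $\mathcal A(f)$ is convex and lies between the balls of radii $2^{-n}$ and $2^n$ about $(0,\frac12)$.

A *generator* consists of two randomized procedures. The *setup* makes at most $S$ oracle calls and produces a table. The *sampling routine* reads the table, makes at most $Q$ further calls and returns a vector. All other computation is free. The generator has *error* $\delta$ if, for every $f\in\mathcal F_n$, with probability at least $2/3$ the table is such that the output distribution is within total variation distance $\delta$ of the target. Repeated calls of the sampling routine give independent vectors, given the table.

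In a *rejection generator* the table describes a region $E$, from which uniform points are drawn until one falls into $\mathcal A(f)$. In place of the bound $Q$ we then require, for the same tables, that $\operatorname{vol}E/\operatorname{vol}(E\cap\mathcal A(f))\le\alpha$.

Once the region has been rounded, Hit-and-Run has spectral gap at least $c/(n^2\log n)$ [Kook and Vempala 2026]. So it delivers weakly dependent points for about $n^2$ calls each. Vempala [2026] showed that the first point needs $cn^2/\log^2n$ calls, and Liu et al. [2026] proved a nearly cubic lower bound for rounding. These two bounds do not address the cost after a longer setup. It is also known that polynomially many random points do not determine the volume of a convex body [Eldan 2011].

Throughout, $C$ and $c$ denote positive absolute constants that may change from line to line.

**THEOREM 2.2.** *Let $n\ge2$, $0<\delta\le1/2$, $L=\log(n/\delta)$ and $L^C\le\log S\le n$. With error $\delta$ and $S$ setup calls there exist*

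(a) *a rejection generator with $\log\alpha\le L^C\,n/\log S$, and*

(b) *a generator with $Q\le L^C\delta^{-2}(n/\log S)^2$.*

**THEOREM 2.3.** *Let $n$ be large and $n\le S\le\exp(n/\log^Cn)$. With error $1/2$ and $S$ setup calls,*

(a) *every rejection generator has $\log\alpha\ge(\log n)^{-C}\,n/\log S$, and*

(b) *every generator has $Q\ge(\log n)^{-C}(n/\log S)^2$.*

*This holds even if $f$ is known to be the indicator function of a convex body.*

## 3. LOG-CONCAVE DISTRIBUTIONS

We write $B$ for the unit ball, $\|\cdot\|_K$ for the gauge of $K$, $\gamma$ for the standard normal density and $G$ for a standard normal vector. The Euclidean norm of a vector or tensor is $|\cdot|$, and the operator norm of a matrix is $\|\cdot\|$. Total variation distance and relative entropy are denoted by tv and KL. We may assume that $d$ is large.

### 3.1 Known Facts

**(F1)** A log-concave law on $\mathbb R^d$ with covariance $\preceq8I$ has Poincaré constant at most $\Gamma=C\log d$ [Klartag 2023]. We take $\Gamma\ge\log d$. Hence $1$-Lipschitz functions concentrate with tails $Ce^{-cr/\sqrt\Gamma}$.

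**(F2)** An $a$-strongly log-concave law satisfies the Poincaré and logarithmic Sobolev inequalities with constant $1/a$. Its $1$-Lipschitz functions are subgaussian with variance parameter $1/a$ [Bakry et al. 2014]. A density $e^{-V}$ with $\nabla^2V\preceq aI$ has covariance $\succeq I/a$ by the Cramér–Rao inequality. The support of a log-concave law with mean $m$ and covariance $A$ contains $m+A^{1/2}B$.

Call a convex body $K$ *rounded* if its uniform law satisfies $\mathbf EXX^\top\preceq I$, $\operatorname{Cov}X\succeq I/4$ and $|\mathbf EX|\le1/4$. Then $B/4\subset K\subset2dB$.

**(F3)** For $f\in\mathcal F_n$, $d^C$ calls give, with probability $0.99$, an affine map that makes $\mathcal A(f)$ rounded. Hit-and-Run then yields independent points within distance $\eta$ of uniform, for $(d\log(2/\eta))^C$ calls each [Lovász and Vempala 2006a; 2006b].

**(F4)** Isotropic bodies, and hence rounded ones, satisfy $\mathbf E\|G\|_K\le\log^Cd$ [Bizeul and Klartag 2025a]. By the comparison theorem of Talagrand [1987], this extends to every random vector $\xi$ with $\mathbf Ee^{\langle u,\xi\rangle}\le e^{|u|^2/2}$ for all $u$.

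### 3.2 Cumulants

Cumulant tensors are central to the recent proof of the Kannan–Lovász–Simonovits conjecture [Bizeul et al. 2026]. We need only an elementary estimate.

**LEMMA 3.1.** *The cumulant tensors of a log-concave law with Poincaré constant $\rho$ satisfy $|\kappa_{j+1}(u,\cdot)|\le j!\,\rho^{(j+1)/2}|u|$ for $j\ge1$.*

PROOF. Define the Appell polynomials $A_j$ by

$$\frac{e^{\langle\theta,x\rangle}}{\mathbf Ee^{\langle\theta,X\rangle}}=\sum_j\frac{\langle A_j(x),\theta^{\otimes j}\rangle}{j!}.$$

They are centered for $j\ge1$, and $\partial_i\langle A_j,M\rangle=j\langle A_{j-1},M(e_i,\cdot)\rangle$ for symmetric tensors $M$. Applying the Poincaré inequality $j$ times gives $\|\langle A_j,M\rangle\|_{L^2}\le j!\,\rho^{j/2}|M|$. Now use $\kappa_{j+1}(u,\cdot)=\operatorname{Cov}(\langle u,X\rangle,A_j(X))$ and the Cauchy–Schwarz inequality. ∎

### 3.3 Stochastic Localization

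Let $X\sim\mu$ be log-concave with covariance $\preceq4I$. Following Eldan [2013], put $\theta_t=tX+w_t$ with an independent Brownian motion $w$, and

$$\Lambda_t(\theta)=\log\int e^{\langle\theta,x\rangle-t|x|^2/2}\,d\mu(x).$$

Then $d\theta_t=\nabla\Lambda_t(\theta_t)\,dt+d\tilde w_t$ for another Brownian motion $\tilde w$. The law of $X$ given $\theta_t$ has cumulants $\nabla^j\Lambda_t(\theta_t)$. Its covariance satisfies $A_t\preceq I/t$ and $dA_t=\kappa_3(d\tilde w_t,\cdot)-A_t^2\,dt$.

As long as $\|A_t\|\le8$, Lemma 3.1 bounds the rate of the matrix quadratic variation by $4\Gamma^3I$. The matrix Freedman inequality [Tropp 2011], in its form for continuous martingales, gives

$$\mathbf P\Big(\sup_{s\le t}\|A_s\|\ge8\Big)\le d\,e^{-2/(\Gamma^3t)}.\tag{1}$$

The next lemma adapts an estimate of Mikulincer and Shenfeld [2024] to the flow of Kim and Milman [2012].

**LEMMA 3.2.** *There is a Sobolev map $F:\mathbb R^d\to\mathbb R^d$ with $F(G)\sim\mu$ and $(\mathbf E\|DF(G)\|^p)^{1/p}\le C\sqrt p\,\Gamma^2$ for all $p\ge2$.*

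PROOF. The flow $\dot\theta=\frac12\nabla\Lambda_t(\theta)+\theta/(2t)$ transports the marginal laws of $\theta_t$. In the variable $\theta/\sqrt{t(1+t)}$ these laws run from $\gamma$ to $\mu$, and the velocity field has derivative $\frac12(A_t-I/(1+t))$.

Put $t_0=1/(p\Gamma^4)$, and let $R=\int_0^{t_0}\mathbf 1\{\|A_t\|\ge8\}\,dt/t$ along a trajectory. Since $A_t\preceq I/t$, the flow from time $\varepsilon$ to time $1/\varepsilon$ has derivative of norm at most $Ct_0^{-1/2}e^{R/2}$. Split the integral $R$ at $t_0e^{-u}$. By (1) and Markov's inequality, $\mathbf P(R>u+1)\le\exp(-pe^u)$ for $u\ge0$. This gives the moment bound, uniformly in $\varepsilon$.

As $\varepsilon\to0$, the initial densities converge to $\gamma$ locally uniformly. Hence a subsequence of the flow maps converges locally uniformly and weakly in every $W^{1,p}_{\rm loc}$. Its limit is $F$. ∎

**LEMMA 3.3.** *Let $D\ge C\log d$. Let $\mu,\mu'$ be compactly supported and log-concave with covariances $\preceq4I$. Suppose that their cumulants of orders $1,\dots,D$ differ by at most $e^{-D}$. Then their convolutions with $N(0,\sigma^2I)$, where $\sigma=4D\Gamma$, have total variation distance at most $Ce^{-D}$.*

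PROOF. Put $h=\Lambda_t-\Lambda_t'$ and $b=\frac12\nabla(\Lambda_t+\Lambda'_t)$. Then $\partial_th+\frac12\Delta h+\langle b,\nabla h\rangle=0$. Run $d\theta=b\,dt+dw$ from $0$ up to time $\sigma^{-2}$, and stop if $\|\nabla^2\Lambda_t\|$ or $\|\nabla^2\Lambda'_t\|$ reaches $8$.

By Itô's formula, $d\nabla^jh=\nabla^{j+1}h\,dw-R_j\,dt$, where $R_j$ collects the terms of the Leibniz rule in which $b$ is differentiated. Lemma 3.1 gives

$$|R_j|\le\sum_{i=1}^j\binom ji\,i!\,\Gamma^{(i+1)/2}\,|\nabla^{j-i+1}h| .$$

Let $u_j=\sigma^{-j}|\nabla^jh|$ and $U=\sum_{j=1}^Du_j^2$. Then $\sigma^{-j}|R_j|\le\sigma\sum_i4^{-i}u_{j-i+1}$ for $j\le D$, and $u_{D+1}\le\sqrt d\,4^{-D}\le e^{-D}$. So $U$ has drift at most $2\sigma^2U+\sigma^2e^{-2D}$. Gronwall's lemma yields $\mathbf EU\le Ce^{-2D}$ throughout, and therefore $\mathbf E\int|\nabla h|^2dt\le Ce^{-2D}$.

The two localization processes have drifts $b\pm\nabla h/2$. By Girsanov's theorem and Pinsker's inequality, the three stopped paths are within distance $Ce^{-D}$ of each other. By (1), each of the two causes of early stopping has probability at most $e^{-D}$ under one of these laws. Hence the laws of $\theta_t$ and $\theta_t'$ at $t=\sigma^{-2}$ are within $Ce^{-D}$. ∎

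## 4. THE BLURRING KERNEL

Fix $2\le k\le d$. Let $\mathcal P$ be the set of log-concave laws supported in $2dB$ with $\mathbf EXX^\top\preceq I$, degenerate ones included. The letter $J$ always denotes an integer $J\ge C\log d$.

### 4.1 Construction

For $\pi\in\mathcal P$ we look for functions with

$$e^{\psi(y)}=\int e^{k\langle x,y\rangle-\phi(x)}\,d\pi(x),\qquad e^{\phi(x)}=\int e^{k\langle x,y\rangle-(1-1/k)\psi(y)}\,\gamma(y)\,dy .\tag{2}$$

The kernel is

$$p_x(y)=\gamma(y)\,e^{k\langle x,y\rangle-\phi(x)-(1-1/k)\psi(y)} .$$

Let $P$ be the law of $(X,Y)$, where $X\sim\pi$ and $Y\sim p_X$. Then $Y$ has density $\nu=\gamma e^{\psi/k}$, which we write as $e^{-W}$. We put

$$T(y)=\mathbf E[X\mid Y=y]=\nabla\psi(y)/k=y-\nabla W(y).$$

In information theory $\nu$ is called the Augustin mean of order $k$ of the Gaussian channel with input $\pi$ [Augustin 1978; Nakiboğlu 2019]. Kernels of log-Laplace type were used for sampling by Gopi et al. [2023]. Part (a) below follows the entropic proofs of Caffarelli's contraction theorem [Fathi et al. 2020; Chewi and Pooladian 2023]. The factor $1-1/k$ removes their need for strong log-concavity.

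**LEMMA 4.1.** *System (2) has a unique solution, and it has the following properties.*

(a) *$I\preceq-\nabla^2\log p_x\preceq kI$ and $0\preceq\nabla^2W\preceq I$. The law of $X$ given $Y$ is $k$-strongly log-concave.*

(b) *For every $x\in\mathbb R^d$,*

$$x=\int\Big(T(y)+\frac1k\nabla W(y)\Big)p_x(y)\,dy .\tag{3}$$

(c) *$\mathbf EYY^\top\preceq4I$, and $\mathbf E(\|\nabla W(Y)\|_K-J^C)_+\le e^{-J}$ for every rounded $K$.*

(d) *For $x\in2dB$, the quantities $|\phi(x)|$, $|\nabla\phi(x)|$ and $\int|y|^2p_x$ are at most $d^C$. Moreover $|\psi(y)|\le d^C(1+|y|)$.*

PROOF. The two equations in (2) compose to a map $\phi\mapsto\phi^+$, which contracts the supremum norm on $2dB$ by the factor $1-1/k$. This gives existence and uniqueness.

Suppose that $\phi$ is $k$-strongly convex. By (F2), $0\preceq\nabla^2\psi=k^2\operatorname{Cov}(X\mid y)\preceq kI$. The potential of the second integral in (2) then has Hessian between $I$ and $kI$. By the Cramér–Rao inequality, $\nabla^2\phi^+=k^2\operatorname{Cov}(Y\mid x)\succeq kI$. So the fixed point is $k$-strongly convex, and (a) follows. Identity (3) is $\int\nabla p_x=0$.

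Exponentiating and integrating $W(y-u)\le W(y)-\langle u,\nabla W(y)\rangle+|u|^2/2$ gives $\mathbf Ee^{\langle u,\nabla W(Y)\rangle}\le e^{|u|^2/2}$. Since $Y=T(Y)+\nabla W(Y)$, we get $\mathbf EYY^\top\preceq4I$. The function $\|\nabla W\|_K$ is $4$-Lipschitz and has mean at most $\log^Cd$ by (F4). Now (F1) gives (c).

By (3), the mean of $p_x$ equals $\nabla\phi(x)/k=kx-(k-1)\int Tp_x$. Its covariance is $\preceq I$, and $|T|\le2d$. This bounds $\nabla\phi$, $\nabla\psi$ and the second moment. Finally $\int\nu=1$ bounds $\psi(0)=\log\mathbf Ee^{-\phi(X)}$, and thus $\phi$. ∎

### 4.2 Comparing Two Kernels

Primed symbols refer to a second law $\pi'\in\mathcal P$. Let $\hat P$ be the law of $(X,Y)$ with $X\sim\pi$ and $Y\sim p'_X$. Put $h=W-W'$ and

$$\mathcal R(\pi,\pi')=\int(\phi'-\phi)\,d\pi .$$

**LEMMA 4.2.** *With $\tau=\operatorname{tv}(\nu,\nu')$ we have*

$$\|T-T'\|^2_{L^2(\nu)}\le d^C\sqrt\tau,\qquad \max\{\tau,\operatorname{tv}(P,\hat P)\}^2\le\mathcal R(\pi,\pi')\le d^C\sqrt\tau .$$

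PROOF. Integration by parts and $\mathrm{KL}(\nu'\|\nu)\ge0$ give, respectively,

$$\int|\nabla h|^2d\nu=\int(\Delta h-\langle\nabla h,\nabla W'\rangle)\,d(\nu-\nu'),\qquad\mathrm{KL}(\nu\|\nu')\le\int h\,d(\nu'-\nu).$$

Both integrands on the right are bounded by $d^C(1+|y|)$. So both integrals are at most $d^C\sqrt\tau$, by the Cauchy–Schwarz inequality. Integrating $\log(p_x/p'_x)$ with respect to $P$ gives

$$\mathcal R(\pi,\pi')=\mathrm{KL}(P\|\hat P)+(k-1)\,\mathrm{KL}(\nu\|\nu').$$

The lower bound on $\mathcal R$ is now Pinsker's inequality. For the upper bound, the logarithmic Sobolev inequality for $p_x'$ gives $\mathrm{KL}(P\|\hat P)\le k^2\int|\nabla h|^2d\nu$. ∎

**LEMMA 4.3.** *Let $\nu_0$ belong to any third law in $\mathcal P$, and put $a_j=\|\nabla^jh\|_{L^2(\nu_0)}$. Then*

$$a_{j+1}\le(40J\sqrt k)^j\max\{a_1,e^{-J}\}\qquad(1\le j\le J).$$

PROOF. Lemma 3.1 with Poincaré constant $1/k$ gives $a_j\le2\sqrt d\,(j-1)!\,k^{j/2-1}$ for $j\ge2$. The generator $\mathcal L=\Delta-\langle\nabla W_0,\nabla\rangle$ satisfies $\|\nabla g\|^2\le\|g\|\,\|\mathcal Lg\|$ in $L^2(\nu_0)$. Bochner's formula and $\nabla^2W_0\preceq I$ give $\|\mathcal Lg\|^2\le\|\nabla^2g\|^2+\|\nabla g\|^2$.

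Apply this to the entries of $\nabla^jh$. We find $a_{j+1}^2\le a_j(a_{j+2}^2+a_{j+1}^2)^{1/2}$. So the squared ratios $(a_{j+1}/a_j)^2$ drop by at most $1$ per step.

Let $\rho=40J\sqrt k$. If $a_{j+1}>\rho a_j$, then the next $J$ ratios exceed $\rho/2$. In that case $a_{j+1}\le(2/\rho)^Ja_{j+1+J}\le\rho^je^{-J}$. Thus always $a_{j+1}\le\max\{\rho a_j,\rho^je^{-J}\}$, and induction finishes the proof. ∎

### 4.3 The Size of the Table

Let $\mathcal N$ be the set of all densities $\nu$ that arise from $\mathcal P$. Truncated polynomial expansions are a standard tool for learning and for entropy bounds [Klivans et al. 2008; Bizeul and Klartag 2025b]. Here the reference measure is itself unknown, so we approach it along a path.

**THEOREM 4.4.** *The set $\mathcal N$ has an $e^{-J}$-dense subset $\mathcal N_0$, in total variation, with $\log|\mathcal N_0|\le\exp(kJ^C)$.*

PROOF. Fix $\nu_0\in\mathcal N$. We first split the ball of radius $2e^{-J}$ about $\nu_0$ in $\mathcal N$ into at most $\exp(\exp(kJ^C))$ cells of diameter at most $e^{-J}$.

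Put $J_1=4J^4$, and let $F$ be the map of Lemma 3.2 for $\nu_0$. For some $M\le J^C$ we have $d\,\mathbf E[\|DF\|^2;\|DF\|>M]\le e^{-2J_1}$. Let $D=\lceil3200M^2J_1^2k\rceil$. Define the cells by rounding the Hermite coefficients of $T\circ F$ of degree at most $D$, so finely that these projections differ by at most $e^{-J_1}$ within a cell. There are at most $d(d+1)^D$ coefficients, each bounded by $2d$. This gives the stated number of cells.

Let $\nu,\nu'$ lie in one cell. The Gaussian Poincaré inequality for degrees above $D$ and the bound $|\nabla^2h|^2\le d$ give

$$a_1^2\le2e^{-2J_1}+M^2a_2^2/D .$$

By Lemma 4.3, applied with $J_1$, the last term is at most $\frac12\max\{a_1^2,e^{-2J_1}\}$. Hence $a_1\le2e^{-J_1}$. By (F1), $h$ is within $e^{-J_1/2}$ of a constant outside a set $E$ with $\nu_0(E)\le e^{-J_1/2}$.

We have to show that $E$ is small for $\nu$ as well. By Lemma 4.2 and $\operatorname{tv}(\nu,\nu_0)\le2e^{-J}$, the set where $|W-W_0|\le1$ and $|\nabla W-\nabla W_0|\le1$ has $\nu$-measure at least $1/2$. Its $J^2$-neighborhood has $\nu$-measure at least $1-e^{-2J}$ by (F1). On this neighborhood $|W-W_0|\le J^4$, because both Hessians lie between $0$ and $I$. Therefore

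$$\nu(E)\le e^{-2J}+e^{J^4}\nu_0(E)\le2e^{-2J}.$$

The same holds for $\nu'$. It follows that $\operatorname{tv}(\nu,\nu')\le Ce^{-2J}\le e^{-J}$.

Now let $X\sim\pi\in\mathcal P$, and let $\pi_s$ be the law of $sX$ for $0\le s\le1$. At $s=0$ the corresponding member of $\mathcal N$ is $\gamma$. By Lemma 4.1(d),

$$\mathcal R(\pi_s,\pi_{s'})+\mathcal R(\pi_{s'},\pi_s)\le d^C|s-s'| .$$

By Lemma 4.2, the path therefore reaches $\nu$ in $d^Ce^{2J}$ steps of length at most $e^{-J}$. Given an $e^{-J}$-approximation of one point of the path, the index of a cell specifies an $e^{-J}$-approximation of the next. Counting the sequences of indices proves the theorem. ∎

## 5. THE ALGORITHMS

By (F3) we may replace $\mathcal A(f)$ by a rounded body $K$. Let $\pi$ be its uniform law. We shall always have $J\le L^C$, so we can take $k=\log S/L^C$ with a suitable $C$.

### 5.1 Setup

**PROPOSITION 5.1.** *With $\exp(kJ^C)$ oracle calls one finds, with probability $0.9$, a rounded body $K'$ whose uniform law $\pi'$ has the following property. The quantities $\operatorname{tv}(\nu,\nu')$, $\operatorname{tv}(P,\hat P)$, $\|T-T'\|_{L^2(\nu)}$ and $\|T-T'\|_{L^2(\nu')}$ are all at most $e^{-J}$.*

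PROOF. Apply Theorem 4.4 with $100J$. From each ball of the resulting cover, pick one member that comes from a rounded body, if there is one. This gives a list of bodies that does not depend on $f$. By Lemma 4.2, some listed body has $\mathcal R(\pi,\pi')\le e^{-40J}$.

Draw $N$ points $X_i$ from $K$ by Hit-and-Run, jointly within distance $0.01$ of an independent uniform sample. Select the listed body that minimizes $\sum_i\phi'(X_i)$. We have $|\phi'|\le d^C$ on $K$. By Hoeffding's inequality and a union bound, $N=\exp(kJ^C)$ points give $\mathcal R(\pi,\pi')\le2e^{-40J}$ with probability $0.9$. Apply Lemma 4.2 again. ∎

### 5.2 Rejection

PROOF OF THEOREM 2.2(a). Take $J=\lceil CL\rceil$. Since $T'(y)\in K'$, identity (3) gives

$$\|X\|_{K'}\le1+\frac1k\,\mathbf E\big[\|\nabla W(Y)\|_{K'}\mid X\big]+4\,\mathbf E\big[|T(Y)-T'(Y)|\mid X\big].$$

By Lemma 4.1(c), Proposition 5.1 and Markov's inequality, there is $r=1+J^C/k$ with $\pi(rK')\ge1-5ke^{-J}\ge1-\delta$. Exchanging the two bodies gives $\pi'(rK)\ge1/2$, so that $\operatorname{vol}K'\le2r^d\operatorname{vol}K$. Rejection from $rK'$ thus has error at most $\delta$ and rejection constant at most $4r^{2d}\le4\exp(2dJ^C/k)$. ∎

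### 5.3 Sampling from a Restricted Density

The following routine is the proximal sampler [Lee et al. 2021]. That it needs a dimension-free number of function values for Lipschitz potentials is due to Gopi et al. [2022]. We adapt their idea to a membership oracle.

**LEMMA 5.2.** *Let $K\supset B/2$ be a convex body and $q$ a known, continuous, $\sigma^{-2}$-strongly log-concave density. Let $1\le\sigma,\beta\le e^{CL}$, and suppose that*

$$\lambda:=\frac{\mathrm d}{\mathrm dr}\log\int_{rK}q\ \Big|_{r=1}\le\beta/2 .$$

*Then the restriction of $q$ to $K$ can be sampled with error $\delta/4$ using $L^C\sigma^2\beta^2$ membership calls.*

PROOF. Let $V=\beta(\|x\|_K-1)_+$, which is convex and $2\beta$-Lipschitz, and let $\tilde q\propto qe^{-V}$. By Prékopa's theorem, $\log\int_{rK}q$ is concave in $r$. Hence $\tilde q(K)\ge1/2$ and $\tilde q(V>u)\le2e^{-u/2}$. So it suffices to sample $\tilde q$ up to $CL$ times and to return the first point in $K$.

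Start from $x\sim q$. By (F2), $\mathrm{KL}(q\|\tilde q)\le2\beta^2\sigma^2$. One step draws $u\sim N(x,\eta I)$ and then draws $x$ from the density proportional to $q_ue^{-V}$, where $q_u\propto q\,e^{-|x-u|^2/2\eta}$. Each step divides the relative entropy by at least $(1+\eta/\sigma^2)^2$ [Chen et al. 2022]. For $\eta=(CL\beta)^{-2}$ we need $L^C\sigma^2\beta^2$ steps.

It remains to carry out a step. By (F2), under $q_u$ the function $V$ is within $1/2$ of its mean $\bar V$, except with probability $e^{-CL}$. The entropy bound and the tail bound give $\mathbf EV\le C\beta^2\sigma^2$ along the chain, so we may assume $\bar V\le e^{CL}$. Bisection at one draw from $q_u$ then yields a number $v$ with $|v-\bar V|\le1$ in $CL$ calls.

Now accept draws from $q_u$ with probability $\min\{1,e^{v-2-V(x)}\}$. Each test is a single membership call, and the acceptance rate is at least $c$. The accepted point has the required law up to an error $e^{-CL}$. We cut off every loop after $CL$ trials. ∎

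### 5.4 Blur and Restore

Put $D=\lceil C_1L\rceil$ with a large constant $C_1$, and let $J=D^4$, $\sigma=4D\Gamma$ and $\beta=L^Cd/(k\delta)$.

---

**Algorithm 1** Blur-and-Restore

**Input:** Oracle for $f\in\mathcal F_n$; parameters $k$ and $\delta$.

**Output:** Random vector whose density is approximately proportional to $f$.

[Setup]

1. Transform $\mathcal A(f)$ into a rounded body $K$.
2. Find $K'$ by Proposition 5.1.

[Blur, without oracle calls]

3. Generate $X$ uniformly in $K'$ and $Y\sim p'_X$.
4. Let $m$ and $A$ be the mean and covariance of $P'(\cdot\mid Y)$. Set $Z\leftarrow X+\sigma A^{1/2}G$.

[Restore]

5. Set $q(x)\propto p'_x(Y)\exp(-|A^{-1/2}(x-Z)|^2/2\sigma^2)$.
6. Generate a point from the restriction of $q$ to $K$ by Lemma 5.2, in the coordinates $A^{-1/2}(x-m)$.
7. Transform it back to $(u,v)\in\mathcal A(f)$ and return $u/v$.

---

PROOF OF THEOREM 2.2(b). Step 6 makes $L^C\delta^{-2}(d/k)^2$ calls, so it remains to bound the error. Extend $P$, $P'$ and $\hat P$ by the variable $Z$ of Step 4. The algorithm draws $(Y,Z)$ from $P'$. The target of Step 6 is $\hat P(\cdot\mid Y,Z)$, and the first marginal of $\hat P$ is $\pi$.

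*The good set.* Let $\mathcal G$ be the set of those $y$ with

$$|y|\le e^D,\qquad|\nabla^jh(y)|\le e^{-D^3}\ \ (1\le j\le D),\qquad\|\nabla W'(y)\|_K\le L^C .$$

By Proposition 5.1 and Lemmas 4.1(c) and 4.3, the event $Y\notin\mathcal G$ has probability at most $e^{-D}$ under all three laws.

Fix $y\in\mathcal G$. The log-density of $P'(\cdot\mid y)$ on $K'$ is $e^{CD}$-Lipschitz. So for some $\eta\ge e^{-CD}$ and every unit vector $u$, both maps $x\mapsto(1-\eta)x\pm\eta u/4$ carry this law to one on $K'$ with at most twice its density. Comparing second moments about $m$ gives $A\succeq\eta^2I/32$.

The $j$-th cumulants of $P(\cdot\mid y)$ and $P'(\cdot\mid y)$ differ by $k^{1-j}|\nabla^jh(y)|$. In the coordinates of Step 6 they differ by at most $e^{CD^2-D^3}\le e^{-D}$ for $j\le D$. This has two consequences. By (F2), $K$ contains $B/2$ in these coordinates. By Lemma 3.3, the laws of $(Y,Z)$ under $P$ and $P'$ are within $Ce^{-D}$, and the same then holds for $\hat P$ and $P'$.

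*The dilation rate.* It now suffices to show that $\lambda\le\beta/2$ with $\hat P$-probability at least $1-\delta/2$. With outer normal $\mathbf n$,

$$\lambda=\int_{\partial K}\langle x-m,\mathbf n\rangle\,q(x)\ \Big/\int_Kq ,$$

which is nonnegative for $y\in\mathcal G$.

Let $X_*=X/\|X\|_K$ with $X\sim\pi$, and let $Y_*\sim p'_{X_*}$. The density of $X_*$ on $\partial K$ is $\langle x,\mathbf n\rangle/(d\operatorname{vol}K)$. Put $a=\mathbf n/\langle X_*,\mathbf n\rangle$, so that $\langle a,\cdot\rangle\le\|\cdot\|_K$. Since $q(x)$ is proportional to the likelihood of $(Y,Z)$ given $x$, Fubini's theorem gives

$$\mathbf E_{\hat P}[\lambda;\,Y\in\mathcal G]=d\;\mathbf E\big[\langle a,X_*-T'(Y_*)\rangle;\,Y_*\in\mathcal G\big].\tag{4}$$

We have $\operatorname{tv}(p'_x,p'_{x'})\le k|x-x'|$, because $\nabla^2\phi'\preceq k^2I$. The event $\|X\|_K\ge1-\varepsilon$ is independent of $X_*$ and has probability at least $\varepsilon$. With $\varepsilon=e^{-D/2}$ we obtain

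$$\mathbf P(Y_*\notin\mathcal G)\le e^{-D}/\varepsilon+2dk\varepsilon\le d^Ce^{-D/2}.$$

Remove the restriction $Y_*\in\mathcal G$ from (4), apply (3) for the kernel $p'$, and insert the restriction again. By Lemma 4.1(d), this costs at most $1$ if $C_1$ is large. Hence

$$\mathbf E_{\hat P}[\lambda;\,Y\in\mathcal G]\le1+\frac dk\,\mathbf E\big[\langle a,\nabla W'(Y_*)\rangle;\,Y_*\in\mathcal G\big]\le L^C\,\frac dk .$$

Markov's inequality and the choice of $\beta$ complete the proof. ∎

## 6. LOWER BOUNDS

### 6.1 Searching for a Feasible Direction

Let $b_1,\dots,b_M$ be independent standard normal vectors in a space of any dimension. A *protocol* is a decision tree in which every node asks a yes/no question about a single $b_i$. A leaf may output a unit vector $y$, but only if the answers imply $\langle b_i,y\rangle\le t$ for all $i$. We write $\bar\Phi$ for the standard normal tail function.

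**PROPOSITION 6.1.** *Let $\ell$ be large, $0\le t\le\ell$ and $\lambda=M\bar\Phi(t)\ge\ell^{11}$. Suppose that $M$ and the depth of the protocol are at most $e^\ell$, and that there are at most $\exp(\lambda^2/\ell^{10})$ leaves. Then an output occurs with probability at most $e^{-\ell}$.*

We build a fair betting strategy that wins heavily if it knows a noisy copy of the output. We then pay for this knowledge by a change of measure, as in PAC-Bayesian bounds [McAllester 1999].

PROOF. *Cells.* At each node the $b_i$ are independent, and each is normal conditioned on some set, its *cell*. If an answer has conditional probability below $e^{-3\ell}$, enlarge its part of the cell to that probability and abort when it occurs. This loses probability at most $e^{-2\ell}$.

Put $\kappa=c_0\lambda/\ell^9\ge3\ell$ with a small constant $c_0$. Call $b_i$ *heavy* once its cell has measure below $e^{-\kappa}$. The probability of a leaf is the product of the measures of its cells. So the output leaves with more than $C\lambda/\ell$ heavy vectors have total probability at most $e^{-2\ell}$. Call the remaining output leaves *regular*.

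*A test function.* Let $\chi(z)$ be the distribution function, evaluated at $z-t-1/\ell$, of the density proportional to $(\sin(10\ell u)/(10\ell u))^{2\lceil5\ell\rceil}$. It is entire of exponential type $C\ell^2$. For $\omega=C\ell^2$ and all $j\ge0$,

$$|\chi^{(j)}|\le\omega^j\ \text{ on }\mathbb R,\qquad|\chi^{(j)}|\le e^{-2\ell}\omega^j\ \text{ on }(-\infty,t].\tag{5}$$

Bernstein's inequality gives the first bound and, after multiplying $\omega$ by $e$, the second for $j>2\ell$. For $j\le2\ell$ use Cauchy's estimate on discs of radius $1/(10\ell)$, on which $|\chi|\le e^{-10\ell}$.

For a complex vector $\zeta$ put

$$g_\zeta(b)=\mathbf E\,\chi\big(b\cdot\zeta+\sqrt{1-\zeta\cdot\zeta}\ \xi\big),\qquad\xi\sim N(0,1),$$

where the dot product is bilinear. Its Gaussian mean equals $\mathbf E\chi(\xi)\ge c\lambda/M$. This is clear for real $|\zeta|\le1$ and follows for all $\zeta$ by analytic continuation. Let $m_\zeta(E)$ be the mean of $\operatorname{Re}g_\zeta$ over a cell $E$.

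*A martingale.* Fix $\zeta$ and start with capital $1$. Suppose that a question splits the cell $E$ of a vector that is not heavy, and that $m_\zeta<4$ on both parts. If the answer is $E'$, multiply the capital by $(4-m_\zeta(E'))/(4-m_\zeta(E))$. Otherwise leave the capital unchanged. The capital is a positive martingale.

*Its value at a regular leaf.* Fix a regular leaf with output $y$. Let $\zeta=y+\varepsilon Z$, where $Z$ is a standard complex normal vector and $\varepsilon^2=C_0/\lambda$. With the Hermite tensors $H_j$, the Taylor expansion in $\varepsilon$ is

$$g_\zeta(b)=\sum_{i,j\ge0}\frac{\varepsilon^{i+j}(-y\cdot Z)^i}{i!\,j!}\ \chi^{(2i+j)}(b\cdot y)\ H_j(b)\cdot Z^{\otimes j},$$

as one checks on exponential functions in place of $\chi$.

Let $E$ be a cell of measure at least $e^{-2\kappa}$. For any function $|u|\le1$, Hölder's inequality with exponent $2\kappa$ and Gaussian hypercontractivity give

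$$\big|\mathbf E[u(b)H_j(b)\mid b\in E]\big|\le e\,(2\kappa)^{j/2}\sqrt{j!}\,.$$

Hypercontractivity also gives $\|R\cdot Z^{\otimes j}\|_{L^p}\le p^{j/2}\sqrt{j!}\,|R|$ for symmetric tensors $R$.

Put $\vartheta=e^{-2\ell}$ if $E\subset\{b\cdot y\le t\}$ and $\vartheta=1$ otherwise. By (5), the mean over $E$ of the term $(i,j)$ has $L^p$ norm at most $e\vartheta(2\varepsilon\omega^2\sqrt{p\kappa})^{i+j}$. Take $p=2\ell$. If $c_0$ is small in terms of $C_0$, then $\|m_\zeta(E)-m_y(E)\|_{L^p}\le\vartheta/10$. Thus $|m_\zeta(E)|\le2\vartheta$, except with probability $10^{-2\ell}$.

At most $3e^\ell$ cells enter the capital along the path, counting both parts of every split. All of them have measure at least $e^{-2\kappa}$. So with probability at least $1/2$ they all satisfy this bound, and then the factors of each vector telescope. A vector that is not heavy ends with $|m_\zeta|\le2e^{-2\ell}$, and a heavy one with $|m_\zeta|\le2$. The final capital is therefore at least

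$$2^{-C\lambda/\ell}\,(1-e^{-2\ell})^M\,(1-c\lambda/M)^{-M}\ge e^{c\lambda}.$$

*Change of measure.* The density of $y+\varepsilon Z$ with respect to $\varepsilon Z$ has second moment $e^{2/\varepsilon^2}$. So for $\zeta=\varepsilon Z$, which does not depend on the leaf, the same event has probability at least $\frac14e^{-2\lambda/C_0}$. The capital has mean $1$. Hence the regular leaves have total probability at most $4e^{2\lambda/C_0-c\lambda}$, which is below $e^{-2\ell}$ for large $C_0$. ∎

### 6.2 A Ball with Random Facets

We use a random body of the kind introduced by Nazarov [2003]. Put

$$\tau^2=8\log S+\log^6n,\qquad\lambda=n/(100\tau^2).$$

Let $\Pi$ be a Poisson process on $\mathbb R^n$ with intensity $(\lambda/\bar\Phi(\tau))\,\gamma$. Let $f$ be the indicator function of

$$\Omega=\{x\in B:\ \langle a,x\rangle\le\tau\text{ for all }a\in\Pi\}.$$

With probability $1-o(1)$, all points of $\Pi$ have norm at most $2\sqrt n$, and then $f\in\mathcal F_n$.

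For a unit vector $u$ let $H_u=\{a:\langle a,u\rangle>\tau\}$. A call in direction $u$ is determined by $\Pi\cap H_u$. Every point of $H_u\cap H_{u'}$ satisfies $\langle a,u+u'\rangle>2\tau$, so

$$\mathbf E\,\#(\Pi\cap H_u\cap H_{u'})\le\lambda\,e^{-\tau^2|u-u'|^2/8}.\tag{6}$$

PROOF OF THEOREM 2.3. The fraction of the unit sphere that lies in $\Omega$ has mean $e^{-\lambda}$. By (6), its second moment is at most $(1+o(1))e^{-2\lambda}+e^{-n/8}$. Hence $\operatorname{vol}\Omega\ge\frac12e^{-\lambda}\operatorname{vol}B$ with probability $1-o(1)$.

Call $x\in B$ *new* if $|x|\ge1-\tau^{-2}$ and its direction has distance at least $1$ from the directions of all setup calls. The fraction of $B$ that is not new is at most $e^{-100\lambda}+Se^{-n/8}=o(e^{-\lambda})$. A generator with error $1/2$ therefore returns a new point of $\Omega$ with probability at least $1/4$. The direction $u$ of such a point satisfies

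$$\langle a,u\rangle\le\tau+2/\tau\qquad\text{for all }a\in\Pi .\tag{7}$$

(a) Reveal $\Pi\cap H_{u'}$ for the direction $u'$ of each setup call. Outside these half-spaces, $\Pi$ is still a Poisson process. By (6), a fixed new point satisfies (7) with conditional probability at most $e^{-c\lambda}$. On the other hand, a single proposal of a rejection generator yields a new point of $\Omega$ with probability at least $1/(4\alpha)$. Thus $\alpha\ge e^{c\lambda}/4$.

(b) We may assume that $Q\le n^2$, and we append the output as a last call. Let $u$ be its direction. Let $j$ be the first call after the setup whose direction $u_j$ satisfies $|u-u_j|\le(\log n)/\tau$, and put $r=\lceil\tau^2|u-u_j|^2\rceil$. There are at most $n^3$ pairs $(j,r)$. We fix one and bound the probability that it occurs together with a new output in $\Omega$.

Let $U$ be the union of the half-spaces of all calls before $j$, including those of the setup. Condition on the random bits of the generator and on $\Pi\cap U$. Form $\Pi'$ from $\Pi\setminus U$ by adding an independent Poisson process on $U$. Then $\Pi'$ has the original law of $\Pi$.

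On our event, (6) bounds the intensity of $U\cap H_u$ by

$$S\lambda e^{-\tau^2/8}+n^2\lambda e^{-(\log^2n)/8}=o(1).$$

So with conditional probability at least $1/2$, inequality (7) holds for all points of $\Pi'$ too.

Consider the $M$ points of $\Pi'$ with $\langle a,u_j\rangle\ge\tau-(r/2-5)/\tau$. Their components $b_1,\dots,b_M$ orthogonal to $u_j$ are independent standard normal vectors. Since $r\le\tau$, the number $M$ is within constant factors of $\lambda e^{r/2}$, except with probability $e^{-c\lambda}$. In that case $M\bar\Phi(\sqrt r)\ge c\lambda/\log n$.

Let $w$ be the component of $u$ orthogonal to $u_j$. From (7) and $\langle u,u_j\rangle\ge1-r/(2\tau^2)$, and from the definition of $r$, we get

$$\tau\langle b_i,w\rangle\le r-2\le\tau^2|w|^2 .$$

If $w=0$, then $r=0$ and the first inequality fails. Thus $y=w/|w|$ is defined, and $\langle b_i,y\rangle\le\sqrt r$ for all $i$.

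Now condition on everything except the $b_i$. From call $j$ on, the generator is simulated by a protocol. For a call at $x$, the protocol asks the $M$ points in turn whether $a\notin U$ and $\langle a,x\rangle>\tau$, and it stops at the first yes. A last round of the same kind checks $y$. With $\ell=\log^2n$, the depth is at most $e^\ell$ and there are at most $e^{(Q+2)\ell}$ leaves.

Suppose that $Q+2\le c\lambda^2/\log^{24}n$. Proposition 6.1 with $t=\sqrt r$ then bounds the probability of our event by $2(e^{-\ell}+e^{-c\lambda})$. The sum over all pairs $(j,r)$ is $o(1)$, which contradicts the lower bound $1/4$. ∎

## 7. CONCLUSION

For fixed total variation error and up to powers of $\log n$, the single quantity $n/\log S$ governs automatic generation on $\mathcal F_n$ in the range $\log^Cn\le\log S\le n/\log^Cn$. Its exponential is the best rejection constant, and its square is the best marginal cost. Markov chain methods and table methods lie at the two ends of this trade-off. The Ratio-of-Uniforms transformation carries the upper bounds to the heavy-tailed members of the class at no extra cost.

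Some restrictions remain. The list of bodies in Proposition 5.1 is far too large to search, so the upper bounds concern oracle calls and not running time. The generators are approximate, and the factor $\delta^{-2}$ in Theorem 2.2(b) comes from Markov's inequality for the dilation rate. We do not know whether it can be replaced by a power of $\log(1/\delta)$.
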